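# Confusion Matrix Stability Bounds without Concentration Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Machart and Ralaivola proved that the empirical confusion matrix of a confusion stable learning algorithm is close, in operator norm, to the true one. Their argument rests on a noncommutative version of McDiarmid's inequality. We give a short proof that invokes no concentration inequality, matrix or scalar. Exchanging one training point with one test point bounds each even moment of an entry of the error by the preceding one, and a geometric series completes the argument. The resulting bound implies the original one with its constants, and its dependence on the number of classes is optimal.

## 1 Introduction

In multiclass classification, the error rate says little about rare classes, and nothing about which classes are mistaken for which. The confusion matrix records this information, so one would like to know when its value on the training sample can be trusted. Answers have been given in the PAC-Bayesian framework [9] and, by Machart and Ralaivola [7], in the framework of algorithmic stability. Our subject is the main result of the latter paper, its Theorem 2.

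The proof in [7] extends that of Bousquet and Elisseeff [1] to matrices. For each class, it freezes the examples of the other classes, passes to a self-adjoint dilation, and applies Tropp's matrix bounded difference inequality [11]. It then estimates the mean separately and takes a union bound. We know of no other published proof. One could instead apply a scalar stability bound to each entry, but the work would then lie inside the quoted bound. The bound of [1] needs McDiarmid's inequality [8], hence a martingale decomposition and Hoeffding's lemma. That of Feldman and Vondrák [5] uses the exponential mechanism of differential privacy on many independent samples. The sharper bounds of [6, 2, 10] have longer proofs.

We keep only two elementary observations from [1]: replacing an example changes the generalization gap little, and a training point may be exchanged with a test point. The usual proof uses the exchange to bound the mean and a concentration inequality to bound the fluctuations. Here the exchange, applied to a power of the gap, does both at once. Apart from these two observations, we need only the mean value theorem, the convexity of the exponential, and Markov's inequality.

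The idea of multiplying by an odd power and then exchanging comes from Chatterjee's version of Stein's method [3, Theorem 1.5(iii)]; see also [4]. A weighted exchange also appears in [5]. The rate we obtain for a single entry is the one in [5], and [6] reports that Weinberger and Rakhlin rederived it through the moment generating function. Our contribution is the short direct argument and the matrix bound it yields.

Section 2 fixes the setting. Section 3 states and proves the theorem. Section 4 examines the bound on particular algorithms, and Section 5 closes with a discussion.

## 2 Confusion Loss

### 2.1 Notation

We use the setting of [7]. Inputs lie in $\mathcal X$ and labels in $\{1,\dots,Q\}$. Examples have law $D$, and $D_{X|q}$ is the law of an input given the label $q$. For a label sequence $\mathbf y=(y_1,\dots,y_m)$, let $m_q$ count the occurrences of $q$, and let $m^*=\min_q m_q$. We write $\mathbf X\sim D_{\mathbf X|\mathbf y}$ when $X_1,\dots,X_m$ are independent and $X_i\sim D_{X|y_i}$.

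From the sample $\mathbf Z=(\mathbf X,\mathbf y)$, an algorithm $\mathcal A$ learns a predictor $\mathcal A_{\mathbf Z}$. Deleting the $i$th example gives the sample $\mathbf Z^{\setminus i}$. The losses $\ell_1,\dots,\ell_Q$ are functions of a predictor, an input and a label, with values in $[0,M]$, where $M>0$. All functions are assumed measurable.

### 2.2 Confusion Matrix and Operator Norm

The loss matrix $L(h,x,q)\in\mathbb R^{Q\times Q}$ has entry $\ell_j(h,x,q)$ in position $(q,j)$ for $j\ne q$, and zeros elsewhere. The empirical and true confusion matrices of the learned predictor are

$$
\widehat{\mathcal C}_{\mathbf y}(\mathcal A,\mathbf X)=\sum_{q\in\mathbf y}\frac1{m_q}\sum_{i:y_i=q}L(\mathcal A_{\mathbf Z},X_i,q),
\qquad
\mathcal C_{\mathbf s(\mathbf y)}(\mathcal A)=\sum_{q\in\mathbf y}\int L(\mathcal A_{\mathbf Z},x,q)\,dD_{X|q}(x).
$$

The subscript $\mathbf s(\mathbf y)$ records which classes occur. We study the difference

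$$\Delta:=\widehat{\mathcal C}_{\mathbf y}(\mathcal A,\mathbf X)-\mathcal C_{\mathbf s(\mathbf y)}(\mathcal A),$$

whose entries lie in $[-M,M]$. About the operator norm $\|\cdot\|$ we need only that, for every matrix $A$,

$$\max_{q,j}A_{qj}^2\;\le\;\|A\|^2\;\le\;\sum_{q,j}A_{qj}^2. \tag{1}$$

## 3 Deriving the Stability Bound from Moments

### 3.1 Stability

**Definition 1 (Confusion stability [7]).** The algorithm $\mathcal A$ is *confusion stable* with constant $B>0$ if, for every sample $\mathbf z$ of size $m$ with $m^*\ge2$ and every index $i$,

$$\sup_{x\in\mathcal X}\big\|L(\mathcal A_{\mathbf z},x,y_i)-L(\mathcal A_{\mathbf z^{\setminus i}},x,y_i)\big\|\le\frac{B}{m_{y_i}}.$$

We set $\beta^*=B/m^*$.

The definition limits the influence of an example only on the row of its own class. Accordingly, when studying row $q$ we shall only move examples of class $q$.

### 3.2 Exchanging a Training Point with a Test Point

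Fix a class $q$, and let $X'\sim D_{X|q}$ be independent of $\mathbf X$. For $i$ with $y_i=q$, let $\mathbf X^i$ be $\mathbf X$ with $X_i$ replaced by $X'$. The variables $X_i$ and $X'$ have the same law, and $X_1,\dots,X_m,X'$ are independent. Swapping $X_i$ and $X'$ therefore preserves the joint law, so

$$(\mathbf X,X_i)\quad\text{and}\quad(\mathbf X^i,X')\quad\text{have the same law.} \tag{2}$$

This is the renaming argument of [1]. It is the only probabilistic tool we need besides Markov's inequality.

### 3.3 Stability Bound

Inequality (4) below is Theorem 2 of [7]. We obtain it from the stronger inequality (3). Both right-hand sides are $+\infty$ when $m^*=0$.

**Theorem 1 (Confusion bound).** *Let $\mathcal A$ be confusion stable with constant $B$, for losses with values in $[0,M]$. Fix $m\ge1$, a label sequence $\mathbf y$ of length $m$, and $\delta\in(0,1)$. With probability at least $1-\delta$ over $\mathbf X\sim D_{\mathbf X|\mathbf y}$,*

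$$\|\Delta\|\le Q\sqrt{\frac{8M(4B+M)}{m^*}\,\ln\frac2\delta}\,, \tag{3}$$

*and in particular*

$$\|\Delta\|\le 2B\sum_q\frac1{m_q}+Q\sqrt{8\ln\frac{Q^2}{\delta}}\left(4\sqrt{m^*}\beta^*+M\sqrt{\frac Q{m^*}}\right). \tag{4}$$

*The same bounds hold with probability at least $1-\delta$ over $(\mathbf X,\mathbf Y)\sim D^m$, with $\mathbf Y$ in place of $\mathbf y$.*

*Sketch of proof.* Identity (2) bounds $\mathbb E\Delta_{qj}^{2k}$ by a multiple of $\mathbb E\Delta_{qj}^{2k-2}$. Summing over $k$ bounds an exponential moment of $\Delta_{qj}^2$, and convexity transfers this bound to $\|\Delta\|^2$. Section 3.4 gives the details.

*Remark 1.* Compared with (4), the bound (3) has no additive term, no $Q$ inside the logarithm, and no factor $\sqrt Q$ on $M$.

*Remark 2.* One may prefer to let Definition 1, the minimum $m^*$ and the sum in (4) range only over the classes present in $\mathbf y$. The proof is then unchanged, because absent classes give zero rows of $\Delta$.

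### 3.4 Proof of Theorem 1

Put $K=8M(4B+M)$.

**Lemma 1.** *If $m^*\ge2$, then $\mathbb E\exp\big(m_q\Delta_{qj}^2/K\big)\le2$ for all $q$ and $j$.*

*Proof.* Diagonal entries vanish, so fix $q\ne j$. Write $n=m_q$, $I=\{i:y_i=q\}$ and $c=(4B+M)/n$, and define

$$u(\mathbf X,x)=\ell_j(\mathcal A_{(\mathbf X,\mathbf y)},x,q),\qquad
f(\mathbf X)=\frac1n\sum_{i\in I}u(\mathbf X,X_i)-\int u(\mathbf X,x)\,dD_{X|q}(x).$$

Let $F=f(\mathbf X)=\Delta_{qj}$ and, for $i\in I$, let $F_i=f(\mathbf X^i)$. Then $|F|\le M$, and $F_i$ has the law of $F$.

*Step 1: replacing a point.* Let $i\in I$. The samples $(\mathbf X,\mathbf y)$ and $(\mathbf X^i,\mathbf y)$ coincide once their $i$th example is deleted. Applying Definition 1 to each of them and using (1) gives, for all $x$,

$$|u(\mathbf X^i,x)-u(\mathbf X,x)|\le \frac{2B}n\le c. \tag{5}$$

So in passing from $F$ to $F_i$, the integral and $n-1$ of the summands each move by at most $2B/n$. The remaining summand moves by at most $M$. Hence

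$$|F_i-F|\le\frac{2B}n+\frac{2B}n+\frac Mn=c. \tag{6}$$

*Step 2: exchanging a point.* Let $k\ge1$ be an integer. By the definition of $f$, and then by (2) applied to the first product,

$$
\begin{aligned}
\mathbb E F^{2k}
&=\frac1n\sum_{i\in I}\mathbb E\big[F^{2k-1}u(\mathbf X,X_i)-F^{2k-1}u(\mathbf X,X')\big]\\
&=\frac1n\sum_{i\in I}\mathbb E\big[F_i^{2k-1}u(\mathbf X^i,X')-F^{2k-1}u(\mathbf X,X')\big].
\end{aligned}
$$

The last bracket equals

$$\big(F_i^{2k-1}-F^{2k-1}\big)\,u(\mathbf X^i,X')\;+\;F^{2k-1}\big(u(\mathbf X^i,X')-u(\mathbf X,X')\big).$$

By the mean value theorem, (6) and $0\le u\le M$, the first term is at most $(2k-1)cM\,(F_i^{2k-2}+F^{2k-2})$. By (5) and $|F|\le M$, the second is at most $cM\,F^{2k-2}$. Taking expectations,

$$\mathbb EF^{2k}\le 4k\,cM\;\mathbb EF^{2k-2}.$$

By induction, $\mathbb EF^{2k}\le k!\,(4cM)^k$. Since $K/n=8cM$,

$$\mathbb E\exp\frac{nF^2}{K}=\sum_{k\ge0}\frac{\mathbb EF^{2k}}{k!\,(8cM)^k}\le\sum_{k\ge0}2^{-k}=2. \qquad\square$$

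We now prove the theorem. Suppose first that $m^*\ge2$. By (1), the convexity of the exponential, and Lemma 1,

$$\mathbb E\exp\frac{m^*\|\Delta\|^2}{KQ^2}\;\le\;\mathbb E\exp\Big(\frac1{Q^2}\sum_{q,j}\frac{m_q\Delta_{qj}^2}{K}\Big)\;\le\;\frac1{Q^2}\sum_{q,j}\mathbb E\exp\frac{m_q\Delta_{qj}^2}{K}\;\le\;2.$$

By Markov's inequality, $m^*\|\Delta\|^2/(KQ^2)$ exceeds $\ln(2/\delta)$ with probability at most $\delta$. This is (3). If $m^*\le1$, then (3) holds surely, since its right-hand side is at least $QM$, and $\|\Delta\|\le QM$ by (1).

For $Q\ge2$, inequality (3) implies (4), because

$$2\le Q^2,\qquad M(4B+M)\le(4B+M\sqrt Q)^2,\qquad \sqrt{m^*}\beta^*=B/\sqrt{m^*}.$$

For $Q=1$ we have $\Delta=0$, so (4) is trivial. Finally, conditionally on $\mathbf Y=\mathbf y$ the inputs have law $D_{\mathbf X|\mathbf y}$. Averaging the failure probability over $\mathbf y$ gives the last assertion. $\square$

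## 4 Analysis of Particular Algorithms

### 4.1 A Constant Algorithm

An algorithm that ignores its sample already shows that the factor $Q/\sqrt{m^*}$ in (3) is needed. Such an algorithm is confusion stable for every $B>0$. Let $\mathcal X=\{0,1\}$, let every $D_{X|q}$ be uniform, and take $\ell_j(h,x,q)=Mx$ and $m_q=m^*\ge2$ for all $q$.

The off-diagonal entries of row $q$ of $\Delta$ all equal $M\xi_q$, where $\xi_q$ is centered with variance $1/(4m^*)$. Testing on the all-ones vector $\mathbf 1$ gives

$$\mathbb E\|\Delta\|^2\ge\frac{\mathbb E\|\Delta\mathbf 1\|_2^2}{Q}=\frac{(Q-1)^2M^2}{4m^*}.$$

Suppose that, for every $\delta$, the bound $\|\Delta\|\le R\sqrt{\ln(2/\delta)}$ holds with probability at least $1-\delta$. Integrating the tail gives $\mathbb E\|\Delta\|^2\le2R^2$, so $R\ge(Q-1)M/\sqrt{8m^*}$. For $Q\ge2$ and $B\le M$, the coefficient in (3) is thus optimal up to an absolute constant.

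### 4.2 Multiclass Support Vector Machines

Section 4 of [7] reports values of $B$ and $M$ for two machines. We do not rederive these values, and the following comparison takes them as given. The kernel, the regularization parameter and $\delta$ are held fixed.

For the model of Lee, Lin and Wahba, both $B$ and $M$ have order $Q$. Passing from (4) to (3) then lowers the bound from order $Q^{5/2}\sqrt{(\ln Q)/m^*}$ to order $Q^2/\sqrt{m^*}$.

For the model of Weston and Watkins, $B$ has order $Q^2$ and $M$ has order $Q^{3/2}$. The bound drops from order $Q^3\sqrt{(\ln Q)/m^*}$ to order $Q^{11/4}/\sqrt{m^*}$.

## 5 Discussion and Conclusion

The confusion bound of [7] follows from one moment recursion. The mean of the error needs no separate treatment, since the second term in Step 2 accounts for it. The other classes need not be frozen, since the exchange never touches them. No union bound is needed, since convexity combines the entries whatever their dependence.

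The argument is not designed to be sharp when $B$ is much larger than $M$. In that regime the scalar bound of [10] has a better dependence on the stability parameter at fixed confidence. Can that bound also be reached by a short exchange argument? And for the $0$–$1$ loss, where each loss matrix has at most one nonzero entry, what is the best dependence on $Q$ under a suitable notion of stability?
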